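# Exact Uncertainty Quantification for Low-tubal-rank Tensor Completion from Few, Non-uniform Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing confidence intervals for low-tubal-rank tensor completion require uniform sampling, a strong signal at every frequency, and an accurate initial estimator. We remove all three requirements for tensors with Gaussian factors, when the sample size is only proportional to the number of parameters. The temporal spectrum is arbitrary, and whole spatial regions may go unobserved. We prove that the posterior law of each entry, and of a class of linear forms, is asymptotically normal, with a variance given by an explicit convex program. A polynomial-time estimator attains this variance and yields asymptotically shortest intervals. As the noise vanishes, the intervals shrink to points at a sharp threshold: every union of row and column cells must carry more observations than parameters.

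**Key words.** Tensor completion, asymptotic normality, non-uniform sampling, debiasing, mutual information.

**MSC codes.** 62F15, 62F25, 62B10, 15A83.

## 1 Introduction

### 1.1 Background and motivation

A $d_1\times d_2\times d_3$ tensor has low tubal rank when its Fourier slices along the third mode have low rank [2]. The model suits videos of physical fields, and recovery from a random subset of the entries is well studied. With rank $r$ and $d=d_1+d_2$, the standard guarantees use $rd\,d_3$ samples times logarithmic factors [3, 4].

Shang, Li and Chen [1] gave the first confidence intervals in this model, following work on matrices [5, 6] and Tucker tensors [7]. Their motivation is the global map of ionospheric total electron content, which is observed only near ground receivers. Their theory has three restrictions.

- Sampling is uniform. They leave non-uniform sampling as an open direction.
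- An entrywise accurate initial estimator is assumed to exist.
- Every spectral component is far above the noise. At a fixed entrywise signal-to-noise ratio, their condition reads $n\gg d\,d_3^2\log^2 (dd_3)$.

When the spectrum decays, some components cannot be detected, and no estimator is consistent. The practical question remains. How uncertain is a given pixel, including one in a region with no receivers, and can that uncertainty be attained?

Exact answers of this kind are known for spiked matrices in Gaussian noise, including block-dependent noise [13, 14, 15]. They are also known for matrix sensing, under a central limit condition that entry sampling violates [16]. For completion of matrices of large rank, they have been predicted by replica and cavity calculations [9, 10, 11]. Spectral detection thresholds are proved in [12]. Efficient inference under non-uniform sampling is studied for Tucker tensors in [8], in the consistent regime. None of these results covers the tubal model, where the frequencies share one sample and the error at each frequency is noise for all the others.

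### 1.2 Our contributions

We answer the question for Gaussian factors and $n\asymp d\,d_3$, with no condition on signal strength or eigengaps. We determine the optimal error at every entry and attain it in polynomial time (Theorem 3.1). We prove posterior normality (Theorem 3.2), obtain shortest intervals (Corollary 3.1), and locate the threshold for vanishing uncertainty (Corollary 3.2).

The algorithm alternates leave-one-out debiasing with a spectral filter. Each round lowers the residual variance, which can expose components that were undetectable before. The resolvent calculation follows Tse and Hanly [20], and the variance identity is a Poisson analogue of the second-order Stein formula [21]. Self-avoiding walks combined with a held-out sample appear in Hopkins and Steurer [22]. Here the walks run over groups of rows and columns, and bounded length suffices.

Optimality comes from an area argument, as in [17, 18]. Reeves and Pfister [19] prove that a new measurement is nearly Gaussian in order to compute a mutual information. We argue in the opposite direction. The algorithm forces equality in the Gaussian entropy bound, and equality gives normality, even for quantities that are never sampled.

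### 1.3 Paper organization

Section 2 sets up the model, Section 3 states the results, and Section 4 gives two examples. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Tensor tubal rank and notations

Write $m=d_3$ and $\omega=e^{2\pi\sqrt{-1}/m}$. Times $t$ and frequencies $f$ range over $\mathbb Z_m$. The Fourier slices of a tensor $\mathcal A$ are
$$A_f=m^{-1/2}\sum_t\omega^{-ft}\mathcal A(:,:,t),$$
and its tubal rank is $\max_f\operatorname{rank}A_f$. We call the $d_1$ rows and $d_2$ columns *sites*. A *filter* is a finitely supported real sequence $(\chi_u)$, with transfer function $\chi(\theta)=\sum_u\chi_ue^{2\pi\sqrt{-1}u\theta}$. The symbol $\|\cdot\|$ denotes the operator norm, and $^*$ the conjugate transpose.

### 2.2 Model set-up

All limits are taken as $d\to\infty$, with $r$ fixed and $d^{c_0}\le m\le d^{1/c_0}$ for some $c_0>0$.

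**Assumption 2.1 (signal).** Let $\mathcal X\in\mathbb R^{d\times r\times m}$ have independent standard normal entries, and split $X_f$ into its row part $U_f$ and column part $V_f$. The tensor $\mathcal T$ has slices
$$T_f=U_f\Lambda_fV_f^*,\qquad \Lambda_f=\Lambda_{-f}=\operatorname{diag}(\lambda_{f1},\dots,\lambda_{fr}).$$
The $\lambda_{fk}\in[0,\lambda_+]$ are deterministic. The measure $m^{-1}\sum_{f,k}\delta_{(f/m,\lambda_{fk}^2)}$ converges weakly to a measure $\rho(d\theta,dx)$ with $\int x\,d\rho>0$.

The amplitudes $\lambda_{fk}$ may vanish, coincide, or decay with frequency.

**Assumption 2.2 (sampling and noise).** The rows and the columns are each partitioned into finitely many *cells* $a$, with $|a|/d\to\pi_a>0$. A *block* $\{a,b\}$ consists of a row cell and a column cell. Each entry of that block is observed an independent $\operatorname{Poisson}(w_{ab}/d)$ number of times, with independent $N(0,\sigma_{ab}^2)$ errors. Here $w_{ab}\ge0$ and $\sigma_{ab}>0$. The blocks with $w_{ab}>0$ connect all the cells.

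We set $w_{ab}=0$ for cells on the same side. The expected sample size is $n\sim dm\sum_{\{a,b\}}\pi_a\pi_bw_{ab}$. The design and $(r,\lambda_+,\rho)$ are known, but the individual $\Lambda_f$ need not be. We write $\mathfrak D$ for the data and $\overline{\mathcal T}=\mathbb E[\mathcal T\mid\mathfrak D]$.

## 3 Methodology and theoretical properties

### 3.1 The variance map

A *profile* $q$ assigns to each cell a measurable function $q_a(x)\in[0,1)$. It describes the fraction of a factor of energy $x$ that is recovered on cell $a$. With $\psi(p)=-\log(1-p)-p$, define
$$E_{ab}(q)=\int x\,(1-q_aq_b)\,d\rho,$$
$$\Psi(q)=\frac12\sum_{\{a,b\}}\pi_a\pi_bw_{ab}\log\Big(1+\frac{E_{ab}(q)}{\sigma_{ab}^2}\Big)+\frac12\sum_a\pi_a\int\psi(q_a)\,d\rho.\tag{3.1}$$

**Proposition 3.1 (convex program).** The functional $\Psi$ is strictly convex in the coordinates $-\log(1-q_a^2)$. It has a minimizer $q$, unique up to $\rho$-null sets. Writing $E_{ab}=E_{ab}(q)$, we have
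$$\frac{q_a(x)}{1-q_a(x)}=x\sum_b\frac{\pi_bw_{ab}}{\sigma_{ab}^2+E_{ab}}\,q_b(x).\tag{3.2}$$

### 3.2 Estimating the tensor

The estimator is outlined below and specified completely in Appendix C.

> **Algorithm 1 (iterated debiasing and filtering).** Hold out a small auxiliary sample and split each cell into groups. Start from zero factors and repeat the following steps recursively.
>
> 1. *Debiasing.* Regress each site's observations on factors fitted without its group. Correct the fit with leave-one-out residuals.
> 2. *Filtering.* At each frequency, multiply the debiased slices along self-avoiding sequences of groups, and keep the large singular directions.
> 3. *Retraction.* Use the auxiliary sample to reduce these directions to bounded rank, and apply the debiased slices once more.
> 4. *Calibration.* Use the auxiliary sample to fit new factors in the resulting subspaces.

**Theorem 3.1 (exact optimal error).** Suppose Assumptions 2.1 and 2.2 hold.

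(i) At every entry of block $\{a,b\}$, whether or not $w_{ab}>0$,
$$\mathbb E\big(\mathcal T(i,j,t)-\overline{\mathcal T}(i,j,t)\big)^2\longrightarrow E_{ab}.$$
The mutual information satisfies $I(\mathcal T;\mathfrak D)/(dm)\to\min\Psi$.

(ii) For every $\varepsilon>0$, Algorithm 1 can be tuned to have mean squared error at most $E_{ab}+\varepsilon+o(1)$ at every such entry. It uses $C_\varepsilon(dm^3+md^3)$ operations in expectation.

Call an estimator $\widehat{\mathcal T}$ *efficient* if $\mathbb E(\widehat{\mathcal T}-\overline{\mathcal T})^2\to0$ uniformly over entries. By Theorem 3.1 and the Pythagorean identity, letting $\varepsilon\to0$ slowly enough gives an efficient estimator that runs in polynomial time.

### 3.3 Asymptotic normality

Consider a linear form
$$\langle\mathcal T,\mathcal M\rangle=\sum_{l=1}^k\sum_u\chi_{l,u}\,\mathcal T(i_l,j_l,t_l+u),\qquad i_l\in a_l,\quad j_l\in b_l,$$
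where $k$, the filters and the cells are fixed. We call $\mathcal M$ *admissible* if the pairs $(i_l,j_l)$ are distinct edges of a forest on the sites. This covers single entries, averages over fixed time windows, contrasts between locations, and short sums along a row or column. It includes all four test tensors simulated in [1]. Define
$$s_{\mathcal M}^2=\sum_{l=1}^k\int x\,|\chi_l(\theta)|^2\big(1-q_{a_l}(x)q_{b_l}(x)\big)\,\rho(d\theta,dx).$$

**Theorem 3.2 (posterior normality).** Suppose Assumptions 2.1 and 2.2 hold. Let $\widehat{\mathcal T}$ be efficient and let $\mathcal M$ be admissible, with $s_{\mathcal M}>0$. Then
$$\sup_{u\in\mathbb R}\Big|\,\mathbb P\Big(\frac{\langle\mathcal T-\widehat{\mathcal T},\mathcal M\rangle}{s_{\mathcal M}}\le u\ \Big|\ \mathfrak D\Big)-\Phi(u)\Big|\longrightarrow0$$
in probability, where $\Phi$ is the standard normal distribution function.

In particular, the error along a tube converges to a stationary Gaussian process with an explicit spectrum.

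### 3.4 Inferences about linear forms

**Corollary 3.1 (shortest intervals).** Under the conditions of Theorem 3.2, the interval
$$\langle\widehat{\mathcal T},\mathcal M\rangle\pm z_{1-\alpha/2}\,s_{\mathcal M}$$
has coverage tending to $1-\alpha$, conditionally on the data as well as unconditionally. Any interval with asymptotic coverage at least $1-\alpha$ has expected length at least $2z_{1-\alpha/2}s_{\mathcal M}-o(1)$. In each block, the fraction of entries covered by $\widehat{\mathcal T}(i,j,t)\pm z_{1-\alpha/2}\sqrt{E_{ab}}$ tends to $1-\alpha$ in probability.

The last assertion concerns one realized tensor and one data set.

For a set $A$ of cells, let $\pi(A)=\sum_{a\in A}\pi_a$, and let $N(A)$ be the sum of $\pi_a\pi_bw_{ab}$ over the blocks meeting $A$. Put $\bar r=\rho\{x>0\}$. The sites in $A$ carry about $dmN(A)$ observations and $dm\,\bar r\pi(A)$ effective parameters.

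**Corollary 3.2 (parameter counting is sharp).** Let all $\sigma_{ab}=\sigma$, and let $\sigma\to0$. If $N(A)>\bar r\pi(A)$ for every nonempty $A$, then $\max E_{ab}\to0$. If $N(A)<\bar r\pi(A)$ for some $A$, then $\max E_{ab}$ stays bounded away from zero.

## 4 Examples

**Example 4.1 (uniform sampling).** Take $d_1=d_2$, a single block, and all $\lambda_{fk}^2=1/r$. Let $\nu=\lim n/(rdm)$ be the number of observations per parameter. Equation (3.2) gives
$$E=2u-u^2,\qquad u=\min\Big\{1,\ 1-\nu+\sqrt{(1-\nu)^2+\sigma^2}\Big\}.$$
No estimator beats zero when $2\nu\le1+\sigma^2$. As $\sigma\to0$, we get $E\to4\nu(1-\nu)$ for $\frac12\le\nu\le1$, and $E\sim\sigma^2/(\nu-1)$ for $\nu>1$. The entrywise variance in [1] equals $\sigma^2/\nu$ here, which is the leading term of $E$ as $\nu\to\infty$.

**Example 4.2 (an unobserved quadrant).** Keep this spectrum and take two row cells and two column cells of equal size. Sample three blocks equally and never sample the fourth. The binding condition in Corollary 3.2 is the one for the set of all cells, namely $\nu>1$. Losing a quarter of the map therefore leaves the threshold sample size unchanged.

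## 5 Conclusion and discussion

For Gaussian factors, one convex program gives the best error, the posterior law and the shortest interval at every location, and polynomial time suffices to attain them. The results are asymptotic and average over the factors, whereas [1] treats a fixed tensor. The constants in Algorithm 1 are large, and we report no simulations. We have not treated sampling rates that vary in time, unknown $\rho$, or linear forms whose tubes contain a cycle.

## Appendix A. Appendix preliminaries

**Channels.** The proofs use a larger model. A *channel* $e$ consists of a block $\{a,b\}$, a filter $\chi_e$, an intensity $w_e\ge0$ and a noise level $\sigma_e>0$. It observes
$$\mathcal T^e(i,j,t)=\sum_u\chi_{e,u}\mathcal T(i,j,t+u)$$
on its block by the mechanism of Assumption 2.2. Every block has a *plain* channel, with $\chi(\theta)\equiv1$, and finitely many others are allowed. A design is *connected* if its plain channels of positive intensity connect all cells. We allow $\sum_a\pi_a<1$, so deleting sites gives another design with the same $d$.

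Profiles now depend on $(\theta,x)$. Put $\pi_e=\pi_a\pi_b$ and
$$E_e(q)=\int x|\chi_e|^2(1-q_aq_b)\,d\rho,\qquad\tau_e(q)=\sigma_e^2+E_e(q),\qquad\gamma_{ab}(\theta;q)=\sum_{e\text{ on }\{a,b\}}\frac{w_e|\chi_e(\theta)|^2}{\tau_e(q)}.$$
The first sum in (3.1) now runs over channels. We write $q_{af}=\operatorname{diag}_k\,q_a(f/m,\lambda_{fk}^2)$.

**Invariance.** The model is invariant under permutations of the sites within cells. It is also invariant under a separate cyclic time shift at each site.

**Conventions.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-D})$ for all $D$. We write $\xi\prec b$ if $|\xi|\le d^\epsilon b$ w.o.p. for every $\epsilon>0$. The variables below have polynomially bounded moments, so such bounds pass to moments. A statement holds *for most $f$* if it holds with probability tending to one for an independent uniform $f$. For matrices with rows indexed by sites, we put $\langle A,B\rangle_g=A_g^*B_g/|g|$.

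**Poisson identities.** Let $\eta$ be a Poisson process with finite intensity $\mu$, and put $D_sG=G(\eta+s)-G(\eta)$. We use the Mecke formula and the Poincaré inequality [23]:
$$\mathbb E\sum_{s\in\eta}H_s(\eta-s)=\mathbb E\int H_s(\eta)\,d\mu,\qquad\operatorname{Var}G\le\mathbb E\int|D_sG|^2d\mu.$$
The compensated sum $\mathsf C(H)=\sum_{s\in\eta}H_s(\eta-s)-\int H_s(\eta)\,d\mu$ is therefore centered. Expanding the product and applying the Mecke formula twice gives
$$\mathbb E\,\mathsf C(H)\mathsf C(H)^*=\mathbb E\int H_sH_s^*\,d\mu+\mathbb E\iint D_{s'}H_s\,(D_sH_{s'})^*\,d\mu\,d\mu.\tag{A.1}$$

**A matrix inequality** [24, Section 2.3]. Let $W$ be a sum of independent centered Hermitian $d\times d$ matrices of norm at most $R$. Let $\varsigma^2=\|\mathbb EW^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $W$. With probability at least $1-Cde^{-t}$,
$$\|W\|\le2\varsigma+C\big(v^{1/2}\varsigma^{1/2}\log^{3/4}d+vt^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big).\tag{A.2}$$

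## Appendix B. Proof of Proposition 3.1

**Step 1: Convexity.** Put $z=-\log(1-p^2)$. Then $d\psi/dz=(1+p)/2$, so $\psi$ is strictly convex in $z$. With $p=\tanh\vartheta$, we have $d\vartheta/dz=1/(2p)$ and
$$\log(1-pp')=\log\cosh(\vartheta-\vartheta')-(z+z')/2.$$
Let $t=(p-p')/(1-pp')$, $k=(1-p^2)/p$ and $k'=(1-p'^2)/p'$. The Hessian in $(z,z')$, multiplied on both sides by $\operatorname{diag}(2p,2p')$, is
$$\begin{pmatrix}1-t^2-tk&-(1-t^2)\\-(1-t^2)&1-t^2+tk'\end{pmatrix}.$$
Its determinant is $2t^2kk'pp'/(1-pp')\ge0$, and one diagonal entry is positive. So $1-pp'$ is log-convex, including at the boundary by continuity. Sums and integrals preserve log-convexity. Hence $E_e$ and $\log\tau_e$ are convex, and $\Psi$ is strictly convex.

**Step 2: A single component.** For nonnegative block weights $\kappa$, consider
$$G(p)=\sum_a\pi_a\psi(p_a)-\sum_{\{a,b\}}\pi_a\pi_b\kappa_{ab}p_ap_b.$$
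By Step 1, $G$ has a unique minimizer $Q(\kappa)$, which is therefore continuous in $(\kappa,\pi)$. The partial derivative at $p_a=0$ is nonpositive, so the minimizer always satisfies
$$\frac{p_a}{1-p_a}=\sum_b\pi_b\kappa_{ab}p_b.\tag{B.1}$$
If $\kappa$ has connected support, $Q(\kappa)$ is thus either zero or positive on every cell.

Call $p$ a *subsolution* if (B.1) holds with $\le$. Subsolutions form a convex set that is closed under coordinatewise maxima, and $\nabla G\le0$ on this set. Moving from $Q$ to $p\vee Q$ cannot increase $G$, so every subsolution is at most $Q$. In particular, $Q$ is nondecreasing in $\kappa$.

**Step 3: The minimizer.** Define
$$q^0=0,\qquad q^{k+1}(\theta,x)=Q\big(x\gamma(\theta;q^k)\big).\tag{B.2}$$
These profiles increase with $k$ and are continuous in $(\theta,x,\pi,w)$. Each $q^k$ is a subsolution for $\kappa=x\gamma(\theta;q^k)$. The numbers $\tau_e(q^k)$ converge, so $q^k$ converges uniformly to a solution of $q=Q(x\gamma(\theta;q))$.

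Any such solution minimizes the linearized functional
$$p\mapsto\frac12\sum_e\frac{\pi_ew_eE_e(p)}{\tau_e(q)}+\frac12\sum_a\pi_a\int\psi(p_a)\,d\rho.$$
Take a segment in the $z$ coordinates from $q$ to a profile with finite $\Psi$. Each term is convex along it, and their one-sided derivatives at $q$ have a nonnegative sum. These derivatives are therefore finite, and by the chain rule their sum is the derivative of $\Psi$. So $q$ is the unique minimizer of $\Psi$. With plain channels only, $q$ does not depend on $\theta$, and (B.1) is (3.2). ∎

Uniqueness and compactness show that $\tau_e$, and hence $q$, is continuous in $w$. Since $\Psi$ is affine in $w$, the function $\iota(w)=\min\Psi$ satisfies
$$\iota(0)=0,\qquad\frac{\partial\iota}{\partial w_e}=\pi_ej_e(w),\qquad j_e(w):=\frac12\log\Big(1+\frac{E_e}{\sigma_e^2}\Big).\tag{B.3}$$

## Appendix C. Proof of Theorem 3.1(ii)

We show that one round of the algorithm performs one step of (B.2). Designs in this appendix are connected.

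**Fields and fits.** A *field* on a set $g$ of sites is a family of matrices $Z_f\in\mathbb C^{g\times R}$, with $R$ fixed. It is *bounded* if its entries are uniformly $\prec1$. Put
$$\varphi_{jt}=m^{-1/2}(\omega^{ft}Z_{jf}^*)_f\in\mathbb C^{Rm}.$$
A bounded field is *regular* if, for some $c>0$, w.o.p.
$$\operatorname{Var}_{(j,t)}\big(\varphi_{jt}^*B\varphi_{jt}\big)\le d^{-c}\,\|B\|_{\rm F}^2/m\quad\text{for all matrices }B,\tag{C.1}$$
where $(j,t)$ is uniform on $g\times\mathbb Z_m$. Since (C.1) holds for all $B$ at once, regularity survives right multiplication of the $Z_f$ by arbitrary random matrices of bounded norm.

An *$\varepsilon$-fit* of a profile $q$ has three parts. The first is a deterministic partition of the cells into finitely many *groups*, each of size at least $cd$. The second is an orthogonal projector $P_{gf}$ of bounded rank on $\mathbb C^g$, for each group and frequency. The third is a field $F$ with $r$ columns. For each group $g\subset a$ we require:

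- (F1) The field $(X,F)$ is regular on $g$.
- (F2) W.o.p. $\|F_{gf}O_f-P_{gf}X_{gf}\Lambda_f\|\le\varepsilon\sqrt{|g|}$ for all $f$, with unitaries $O_f$ that do not depend on $g$.
- (F3) For most $f$, $\langle X_f,P_{gf}X_f\rangle_g\succeq q_{af}-\varepsilon I$.

**The debiased slices.** Let $g\subset a$ have at least $cd$ sites. Let $S$ be a set of sites disjoint from $g$, and write $S_b=S\cap b$. Let $\mathcal F$ be generated by the factors outside $g$, the observations not involving $g$, and any independent randomness. Suppose we have an $\mathcal F$-measurable fit of $q$ on $S$.

A *stratum* $h$ is a channel $e$ on some block $\{a,b\}$, together with a group $g'\subset S_b$ of the fit. Put
$$n_h=\frac{w_e|g'|}d,\qquad\Sigma_h=\operatorname{diag}_f\big(|\chi_e(f/m)|^2\langle F_f,F_f\rangle_{g'}\big),\qquad v_h=\max\Big\{\frac{\sigma_e^2}2,\ \tau_e(0)-\frac{\operatorname{tr}\Sigma_h}m\Big\}.$$

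Fix $i\in g$. Its observations with sites of $S$ form a Poisson process $\eta$ of marks $s=(h,j,t,\xi)$. The intensity $\mu$ gives mass $mn_h$ to stratum $h$, with $(j,t)$ uniform and $\xi$ standard normal. For a field $Z$, put
$$\varphi_s^Z=m^{-1/2}\big(\chi_e(f/m)\,\omega^{ft}Z_{jf}^*\big)_f,\qquad\varphi_s=\varphi_s^F.$$
The observed value is $y_s=(\varphi_s^{X\Lambda})^*\beta+\sigma_e\xi$, where $\beta=(X_{if}^*)_f$ and $\mathbb E\beta\beta^*=I$. If $i$ is a column, we first reverse time and the filters. Define the ridge fit and its residuals by
$$R=\Big(I+\sum_{s\in\eta}\frac{\varphi_s\varphi_s^*}{v_h}\Big)^{-1},\qquad\hat\beta=R\sum_{s\in\eta}\frac{\varphi_sy_s}{v_h},\qquad\varrho_s=y_s-\varphi_s^*\hat\beta.$$
The debiased slices $Y_f=Y_f^{g,S}\in\mathbb C^{g\times S}$ are defined by their action on fields:
$$\big((Y_fZ_f)_i^*\big)_f=\sum_{s\in\eta}\frac{\varphi_s^Z\,\varrho_s(\eta-s)}{\tau_e(q)}+\int\frac{\varphi_s^Z\,\varphi_s^*\hat\beta}{\tau_e(q)}\,d\mu.\tag{C.2}$$

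We use three lemmas, proved in Sections C.1–C.3.

**Lemma C.1 (auxiliary sample).** Fix $\delta>0$ and $p\in\{1,2\}$. From a sample of any connected design, one can compute Hermitian matrices $\widehat H_f$ with the following property. If the projectors $P_f$ are independent of that sample given $\mathcal X$, then w.o.p., for all $f$,
$$\big\|P_f(\widehat H_f-X_f\Lambda_f^pX_f^*)P_f\big\|\le\Big(\delta+C_\delta\sqrt{\operatorname{rank}P_f/d}\Big)\,d.$$

**Lemma C.2 (regularity).** If $Z$ is a bounded $\mathcal F$-measurable field on $S$, then $(X,YZ)$ is regular on $g$.

**Lemma C.3 (debiasing).** Let $q$ be a continuous subsolution for $x\gamma(\theta;q)$, and write $\gamma_{ab}=\gamma_{ab}(f/m;q)$. Suppose the fit is an $\varepsilon$-fit with $\varepsilon$ small, and $|S_b|\ge(1-\varepsilon)|b|$ for all $b$. For $Z$ as in Lemma C.2,
$$Y_fZ_f=X_{gf}\Lambda_f\sum_b\frac{|S_b|}d\,\gamma_{ab}\langle X_f,Z_f\rangle_{S_b}+N_f,$$
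where, for most $f$,
$$\langle X_f,N_f\rangle_g=o(1),\qquad\langle N_f,N_f\rangle_g\preceq(1+C\varepsilon)\sum_b\pi_b\gamma_{ab}\langle Z_f,Z_f\rangle_{S_b}+o(1)I.$$
The constant $C$ depends only on the model.

We prove the following claim by induction on $k$.

> For every design and all $\varepsilon,\varepsilon'>0$, an $\varepsilon$-fit of $q^k$ can be computed from the data and an independent auxiliary sample of intensity $\varepsilon'w$.

For $k=0$, take $P=0$ and $F=0$. The field $X$ is regular by Lemma C.2 with $S$ empty.

Assume the claim for $k$, and thin the auxiliary sample into three independent parts. In this order, we will choose a grid, a small $\varepsilon_2$, a large $L$, a small $\varepsilon_1$ and a large $K$.

Split each cell into $K$ nearly equal groups. For every set $S$ obtained by deleting at most $L+1$ groups, apply the claim to the observations inside $S$, using the first auxiliary part. By continuity in $\pi$, we obtain $\varepsilon_1$-fits of $q^k$ once $K$ is large. These fits define all the slices $Y^{g,S}$ below, and Lemma C.3 applies to them. We now drop the index $f$.

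**Step 1: The filter.** Choose a finite grid of $(0,\lambda_+^2]$ so fine that $q^{k+1}(\theta,\cdot)$ varies by at most $\varepsilon/4$ on each grid interval. By compactness and connectivity, there is $p_0>0$ such that $\min_aq_a^{k+1}<p_0$ implies $\max_aq_a^{k+1}\le\varepsilon/4$.

Call a grid point $x$ *active* at $f$ if $p_a:=q_a^{k+1}(f/m,x)\ge p_0$ for all $a$. By (B.1),
$$x(1-p_a)\sum_b\pi_b\gamma_{ab}p_b=p_a.\tag{C.3}$$
For active $x$, define operators on $\mathbb C^S$ by $M_S^0=I$ and
$$(M_S^{l+1}z)_g=\sqrt x\,(1-p_a)\,Y^{g,S\setminus g}\,M_{S\setminus g}^l\,z_{S\setminus g}\qquad\text{for each group }g\subset S_a.$$
Lemma C.2 keeps the fields in this recursion bounded. Each input is computed without the group that receives the output, so Lemma C.3 applies at every level.

**Step 2: The filter contracts generic vectors.** Let $z$ be an independent standard Gaussian field. By Lemma C.3, the overlaps of $M^lz$ with $X$ remain $o(1)$.

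Suppose $\langle M^lz,M^lz\rangle\le C_lp_b$ on every group in every cell $b$. Then (C.3) gives the bound $(1+C\varepsilon_1)C_l(1-p_a)p_a+o(1)$ at the next level. For small $\varepsilon_1$, we may thus take $C_l=2p_0^{-1}(1-p_0/2)^l$.

Given $M$, the Paley–Zygmund inequality shows that $|Mz|^2\ge\|M\|_{\rm F}^2/2$ with probability bounded below. Hence, for most $f$,
$$\|M_S^L\|_{\rm F}^2\le Cp_0^{-1}(1-p_0/2)^Ld.\tag{C.4}$$

**Step 3: The filter preserves the signal.** For a column $u$ of $X$ with amplitude $\lambda$, let $x$ be the largest grid point with $x\le\lambda^2$. If $x$ is active, let $z^0$ equal $p_au$ on cell $a$, and put
$$z_S^l=(\sqrt x/\lambda)^lM_S^lz_S^0.$$
If $x$ is inactive or does not exist, put $p=0$ and $z^l=0$. These vectors are used only in the analysis.

Collect the $r$ columns in a matrix $Z_S^l$. Regard $p_a$ and $D_a=x(1-p_a)/\lambda$ as diagonal matrices, with zeros in the discarded columns. Then $p_a\succeq q_{af}^{k+1}-\frac\varepsilon2I$ and $\|D_a\|\le\lambda_+$. On a group $g\subset a$, we have $Z^{l+1}=YZ^lD_a$.

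For most $f$, on every group $g\subset S_a$,
$$\langle X,Z_S^l\rangle_g=p_a+O_l(\varepsilon_1),\qquad\langle Z_S^l,Z_S^l\rangle_g\preceq p_a+O_l(\varepsilon_1)I.\tag{C.5}$$
This is clear for $l=0$. Given (C.5) at level $l$, Lemma C.3 and (C.3) show that the signal part of $Z^{l+1}$ is $X_gp_a$, up to an error of the stated order. The noise part is asymptotically orthogonal to $X_g$. Up to the same error, its Gram matrix is at most
$$\frac x{\lambda^2}\,p_a(1-p_a)\preceq p_a(1-p_a).$$
Adding $p_a^2$ proves (C.5) at level $l+1$. We choose $\varepsilon_1$ so that the errors in (C.5) are at most $\varepsilon_2$ for $l\le L$.

**Step 4: Retraction to bounded rank.** Fix a group $g\subset a$, and let $S$ be its complement. For each cell $b$ and active $x$, take the rows of $M_S^L$ in $S_b$ and keep the left singular vectors with singular value at least $\varepsilon_2$. Let $P_b^0$ project onto the span of these vectors over all active $x$. Then
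$$\|(I-P_b^0)Z_b^L\|\le C\varepsilon_2\sqrt d.$$
By (C.4), a large $L$ makes $\operatorname{rank}P_b^0/d$ as small as we wish for most $f$.

Apply Lemma C.1 with $p=2$ to the second auxiliary part, restricted to $S$. For large $L$, it estimates $P_b^0X_b\Lambda^2X_b^*P_b^0$ within $\varepsilon_2^2d$. Let $P_b^1$ project onto the top $r$ eigenvectors of the estimate within the range of $P_b^0$. Weyl's inequality gives $\|(P_b^0-P_b^1)X_b\Lambda\|^2\le2\varepsilon_2^2d$.

Write $P_b^1=B_bB_b^*/d$, where $B_b$ has $r$ columns. Form $B_b'$ by zeroing the rows of $B_b$ whose norm exceeds $\varepsilon_2^{-2}$. There are at most $r\varepsilon_2^4d$ such rows. By Cauchy–Schwarz and the fourth moment of $X$, the same rows of $X$ have Frobenius norm at most $C\varepsilon_2\sqrt d$.

Consider the field $\widetilde Z_b=B_b'(B_b^*Z_b^L/d)$. It is bounded and $\mathcal F$-measurable, and it equals $P_b^1Z_b^L$ with some rows zeroed. For most $f$, therefore,
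$$\Lambda\langle X,\widetilde Z\rangle_{S_b}=\Lambda p_b+O(\varepsilon_2),\qquad\langle\widetilde Z,\widetilde Z\rangle_{S_b}\preceq p_b+\varepsilon_2I.$$
These are the only two bounds that the inductive step in Step 3 used. So $Z'=Y^{g,S}\widetilde ZD_a$ satisfies (C.5) on $g$ with error $C\varepsilon_2$, where $C$ does not depend on $L$ or $K$.

The algorithm computes $Z^{\rm out}=Y^{g,S}\operatorname{diag}_b(B_b')$, and $(X,Z^{\rm out})$ is regular by Lemma C.2. Let $P_g$ project onto the left singular vectors of $Z^{\rm out}$ with singular value at least $\varepsilon_2\sqrt{|g|}$.

For most $f$, $Z'$ is $Z^{\rm out}$ times a matrix of norm at most $C$. Hence $\|(I-P_g)Z'\|\le C\varepsilon_2\sqrt{|g|}$, and
$$X_g^*P_gX_g\succeq X_g^*P_gZ'+Z'^*P_gX_g-Z'^*Z'\succeq|g|\,(p_a-C\varepsilon_2I).$$
For small $\varepsilon_2$, this is (F3) for $q^{k+1}$.

**Step 5: Calibration.** Let $P=\bigoplus_gP_g$, which has bounded rank. Apply Lemma C.1 with $p=2$ to the third auxiliary part. Let $FF^*$ be the rank-$r$ truncation of the positive part of $P\widehat HP$. Then $\|FF^*-PX\Lambda^2X^*P\|\le3\delta d$ w.o.p.

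For matrices $F,G$ with $r$ columns and positive semidefinite $A,B$, recall that
$$\min_{O\text{ unitary}}\|FO-G\|_{\rm F}\le\|(FF^*)^{1/2}-(GG^*)^{1/2}\|_{\rm F},\qquad\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}.$$
These give (F2) once $\delta$ is small in terms of $\varepsilon$ and $K$. Each $F_g$ lies in the range of $P_g$, so it is $Z^{\rm out}$ times a matrix of norm at most $C/\varepsilon_2$. This gives (F1) and completes the induction.

**Step 6: The estimator.** Thin the data into a main sample and a small auxiliary sample. By Appendix B, a large $k$ and a small auxiliary fraction give an $\varepsilon$-fit of the minimizer $q$.

Apply Lemma C.1 with $p=1$ to an unused auxiliary part. Let $\widehat T_f$ be the row–column part of $P\widehat HP$, replaced by zero if its norm exceeds $2\lambda_+d$. Put $P_a=\bigoplus_{g\subset a}P_g$ and $A_a=\langle X,P_aX\rangle_a$. For most $f$,
$$\frac{\|T_{ab}-P_aT_{ab}P_b\|_{\rm F}^2}{|a||b|}=\operatorname{tr}\Lambda^2-\operatorname{tr}(\Lambda A_a\Lambda A_b)+o(1)\le\operatorname{tr}\Lambda^2(I-q_{af}q_{bf})+C\varepsilon.$$
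The error from $\widehat H$ has bounded rank, so a small $\delta$ makes it negligible in Frobenius norm. The truncation gives uniform integrability.

Let $\widehat{\mathcal T}$ be the real part of the inverse transform. By Parseval's identity, its average squared error in channel $e$ has expectation at most $E_e+C\varepsilon+o(1)$. A preliminary random permutation within cells and a random time shift make the error equal at all entries of a block.

The procedure uses a bounded number of sweeps. Each consists of $d$ ridge regressions of size $O(m)$ and $O(m)$ dense operations on $d\times d$ matrices. This gives the operation count. ∎

### C.1 Proof of Lemma C.1

Condition on $\mathcal X$. The entries of $\mathcal T$ are $\prec1$. W.o.p. every tube has mean square at most $C$, and $\langle X_f,X_f\rangle_a=I+o(1)$ uniformly.

Any two cells $a,b$, possibly equal, are joined by walks of all lengths $\ell_0+2k$, for some $\ell_0\ge1$. The monomials $\lambda^{\ell_0+2k}$ span a dense subspace of the continuous functions on $[0,\lambda_+]$ that vanish at zero. It therefore suffices to estimate $X_a\Lambda^\ell X_b^*$ for a walk $a=a_0,\dots,a_\ell=b$, and then to symmetrize.

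Thin the plain observations into $\ell$ independent samples. Suppose the $l$-th has intensity $w'$ on $\{a_{l-1},a_l\}$. Sum its observations entrywise, take the slice at $f$, and divide by $w'$. After a conjugate transpose if necessary, the result is
$$A_l=X_{a_{l-1}}\Lambda X_{a_l}^*/d+W_l.$$
The entries of $W_l$ are independent and centered, with variance at most $C/d$. By Rosenthal's inequality they are $\prec d^{-1/2}+m^{-1/2}$.

Let $P',P''$ be projectors of rank at most $k$ that are independent of $W_l$. Truncate the entries at $d^{-c}$, which has a negligible effect. Apply (A.2) to the Hermitian dilation of $P'W_lP''$, with $\varsigma^2\le Ck/d$, $v^2\le C/d$ and $t=\log^2d$. W.o.p.,
$$\|P'W_lP''\|\le C\sqrt{k/d}+o(1).$$
In particular, $\|A_l\|\le C$.

Now replace the factors of $PA_1\cdots A_\ell P$ by their means, one at a time. Each error is $W_l$ between two matrices that are independent of it, have bounded norm, and have rank at most $\operatorname{rank}P$. The product of the means is $\pi_{a_1}\cdots\pi_{a_{\ell-1}}X_a\Lambda^\ell X_b^*/d+o(1)$. Rescaling proves the lemma. ∎

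### C.2 Proof of Lemma C.2

Condition on $\mathcal F$. The vectors $z_i=\big((X_f,Y_fZ_f)_i^*\big)_f$, for $i\in g$, are then independent and identically distributed.

**Step 1: Concentration for one site.** Let $A$ have columns $\varphi_s$, $s\in\eta$, and put $G=(A^*A+\operatorname{diag}v)^{-1}$. The standard ridge identities are
$$\hat\beta=AGy,\qquad\varrho_s(\eta-s)=\frac{(Gy)_s}{G_{ss}},\qquad\frac1{G_{ss}}=v_h+\varphi_s^*R(\eta-s)\varphi_s.\tag{C.6}$$
For any bounded field $Z$, both $|\varphi_s^Z|$ and $\|\int\varphi^Z\varphi^{Z*}d\mu\|$ are $\prec1$. By the matrix Chernoff inequality, the matrix with columns $\varphi_s^Z$ has norm $\prec1$.

Given the sample positions, (C.2) and (C.6) thus express $z_i$ as $\mathsf L$ times a standard real Gaussian vector, with $\|\mathsf L\|\prec1$. So the field is bounded. The same representation holds for $(\beta,\hat\beta)$, and it shows that $\varrho_s\prec1$.

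Adding one observation adds a column to each design matrix. It changes $G$, padded with zeros, by a rank-one matrix of bounded norm. It therefore changes $(1/G_{ss})_s$ by $\prec1$ in $\ell_1$ norm, and $\mathsf L\mathsf L^*$ by $\prec1$ in nuclear norm.

Split $\eta$ into $m$ independent processes of bounded mass, and apply Burkholder's inequality to the Doob martingale of $\operatorname{tr}(B\mathsf L\mathsf L^*)$. Together with the Hanson–Wright inequality, this gives, for every fixed $B$,
$$z_i^*Bz_i-\mathbb Ez_i^*Bz_i\prec\sqrt m\,\|B\|.\tag{C.7}$$

**Step 2: Uniformity in $B$.** For $\ell\in\mathbb Z_m$, put $u_{i\ell}=m^{-1}(z_{if}z_{i,f+\ell}^*)_f$ and $B_\ell=(B_{f,f+\ell})_f$. Then
$$\varphi_{it}^*B\varphi_{it}=\sum_\ell\omega^{\ell t}\langle u_{i\ell},B_\ell\rangle.$$
A time shift at site $i$ preserves the law and multiplies $z_{if}$ by $\omega^{ft}$. Hence $\mathbb Eu_{i\ell}=0$ for $\ell\ne0$.

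Let $\tilde u=u-\mathbb Eu$. We have $|\tilde u_{i\ell}|^2\prec m^{-1}$. For $i\ne i'$, conditioning on $z_{i'}$ and applying (C.7) gives $\langle\tilde u_{i\ell},\tilde u_{i'\ell}\rangle\prec m^{-3/2}$. So the Gram matrix of $(\tilde u_{i\ell})_i$ has norm $\prec m^{-1}+|g|m^{-3/2}$, uniformly in $\ell$.

By Parseval's identity, the variance in (C.1) is at most
$$\frac1{|g|}\sum_{i,\ell}|\langle\tilde u_{i\ell},B_\ell\rangle|^2\prec(d^{-1}+m^{-1/2})\,\frac{\|B\|_{\rm F}^2}m,$$
simultaneously for all $B$. ∎

### C.3 Proof of Lemma C.3

All expectations are conditional on $\mathcal F$, and $c>0$ may decrease from line to line. Ridge predictions do not change when $F_f$ is replaced by $F_fO_f$, so we take $O_f=I$. By (F2),
$$\langle F,X\Lambda\rangle_{g'}=\langle F,F\rangle_{g'}+O(\varepsilon),\qquad\|\Sigma_h\|\le C,\qquad v_h=\tau_e(0)-\frac{\operatorname{tr}\Sigma_h}m.\tag{C.8}$$

Equation (C.2) gives the stated decomposition, with $(N_{if}^*)_f=\mathsf C(\varphi^Z\varrho/\tau_e(q))$. This is centered given $\beta$. The rows are independent and have entries $\prec1$, so $\langle X_f,N_f\rangle_g\prec d^{-1/2}$. Likewise $\langle N_f,N_f\rangle_g$ is within $\prec d^{-1/2}$ of its mean. It remains to bound that mean.

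**Step 1: A variance formula.** Let $t_h$ be the average of $\mathbb E|\varrho_s|^2$ over stratum $h$. We claim that, for bounded weights $u_h$, the $f$-th diagonal block of the covariance of $\mathsf C(u\varphi^Z\varrho)$ is
$$\sum_hn_hu_h^2t_h|\chi_e(f/m)|^2\langle Z_f,Z_f\rangle_{g'}+\mathrm{err}_f,\qquad\frac1m\sum_f\|\mathrm{err}_f\|\le d^{-c}.\tag{C.9}$$

The first term of (A.1) has this form, except that $t_h$ is replaced by the average $t_h(j)$ over the tube at site $j$. Now $t_h(j)-\sigma_e^2$ is the time average of a quadratic form in the field $(X,F)$, with a matrix of norm $\prec1$. By (F1), the mean of $|t_h(j)-t_h|^2$ over $j$ is at most $d^{-c}$.

For the second term, the rank-one update formula gives $|D_{s'}\varrho_s|\le C|\varrho_{s'}||\varphi_s^*R\varphi_{s'}|$. Applying (C.1) with $B=R\varphi_{s'}\varphi_{s'}^*R$ yields
$$\mathbb E\iint|D_{s'}\varrho_s\,D_s\varrho_{s'}|^2\,d\mu\,d\mu\prec\mathbb E\iint|\varphi_s^*R\varphi_{s'}|^4\,d\mu\,d\mu\le d^{-c}m.$$
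Fix two columns of $Z$. The functions $(s,s')\mapsto\varphi_{s,f}^Z\overline{\varphi_{s',f}^Z}$ are orthogonal in $L^2(\mu\otimes\mu)$ for different $f$, and their norms are $\prec1$. By Bessel's inequality, the squares of the second terms sum over $f$ to at most $d^{-c}m$. This proves (C.9).

It now suffices to show that $t_h\le\tau_e(q)+C\varepsilon+o(1)$.

**Step 2: The resolvent.** Put
$$\kappa_s=\varphi_s^*R\varphi_s,\qquad\tilde\tau_h=v_h+\frac{\mathbb E\operatorname{tr}R\Sigma_h}m,\qquad\Gamma=\sum_h\frac{n_h\Sigma_h}{\tilde\tau_h}.$$
One observation changes $\operatorname{tr}R\Sigma_h/m$ by $O(1/m)$. The Poincaré inequality and (C.1) therefore give
$$\mathbb E\int|v_h+\kappa_s-\tilde\tau_h|^2\,d\mu\le d^{-c}m.\tag{C.10}$$
By the Mecke formula,
$$I-\mathbb ER=\mathbb E\int\frac{R\varphi_s\varphi_s^*}{v_h+\kappa_s}\,d\mu.$$
By (C.10), the right side equals $(\mathbb ER)\Gamma$ up to $o(m)$ in nuclear norm. Hence
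$$\tilde\tau_h=v_h+\frac1m\operatorname{tr}\Sigma_h(I+\Gamma)^{-1}+o(1).\tag{C.11}$$

**Step 3: Comparing $t_h$ with $\tilde\tau_h$.** By (C.6),
$$\hat\beta=\sum_{s\in\eta}\frac{\varphi_s\,\varrho_s(\eta-s)}{v_h+\kappa_s(\eta-s)}.$$
Replace the denominators by $\tilde\tau_h$. By (C.10) and $\|A\|\prec1$, the change is a vector $\mathsf r$ with $\mathbb E|\mathsf r|^2=o(m)$. Using (C.8) for the compensator, we obtain
$$(I+\Gamma)(\beta-\hat\beta)=(I-\Delta)\beta-\mathsf C(\varphi\varrho/\tilde\tau)-\mathsf r,$$
where $\Delta$ is block diagonal and $\|\Delta\|\le C\varepsilon$.

Comparing the ridge objective with its value at zero gives $\mathbb E|\hat\beta|^2\le Cm$. So $t_h\le C$, and (C.8) implies
$$t_h=v_h+\frac1m\,\mathbb E(\beta-\hat\beta)^*\Sigma_h(\beta-\hat\beta)+O(\varepsilon)+o(1).$$

Let $\vartheta=\max_ht_h/\tilde\tau_h$, and suppose $\vartheta>1$. The compensated sum is uncorrelated with $\beta$. By (C.9), the diagonal blocks of its covariance are at most $\vartheta\Gamma_f+\mathrm{err}_f$. Since $I+\vartheta\Gamma\preceq\vartheta(I+\Gamma)$, equation (C.11) gives
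$$t_h\le v_h+\vartheta(\tilde\tau_h-v_h)+C\varepsilon+o(1).$$
At the maximizing $h$, this reads $(\vartheta-1)v_h\le C\varepsilon+o(1)$. Thus $t_h\le\tilde\tau_h+C\varepsilon+o(1)$ for all $h$.

**Step 4: Comparing $\tilde\tau_h$ with $\tau_e(q)$.** Let $\Gamma^0=\sum_hn_h\Sigma_h/\tau_e(q)$. For most $f$, (F2), (F3) and the subsolution property give
$$\Sigma_{hf}\succeq|\chi_e|^2\Lambda_f^2q_{bf}-C\varepsilon I,\qquad\Gamma_f^0\succeq q_{af}(I-q_{af})^{-1}-C\varepsilon I.$$
It follows that $I-(I+\Gamma_f^0)^{-1}\succeq q_{af}-C\varepsilon I$. With probability tending to one, therefore,
$$v_h+\frac1m\operatorname{tr}\Sigma_h(I+\Gamma^0)^{-1}\le\tau_e(q)+C\varepsilon.$$

Now let $\vartheta=\max_h\tilde\tau_h/\tau_e(q)$, which is bounded. If $\vartheta>1$, then $(I+\Gamma)^{-1}\preceq\vartheta(I+\Gamma^0)^{-1}$. By (C.11),
$$\tilde\tau_h\le v_h+\vartheta(\tau_e(q)-v_h)+C\varepsilon+o(1).$$
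As in Step 3, this forces $\vartheta\le1+C\varepsilon+o(1)$. ∎

## Appendix D. Proofs of Theorems 3.1(i) and 3.2

For each term of $\mathcal M$, add a channel $e_l$ with filter $\chi_l$, noise level $1$ and intensity $0$. This does not change the data.

**Step 1: The information in one observation.** Let $I(w)=I(\mathcal X;\mathfrak D)=I(\mathcal T;\mathfrak D)$. Let $y$ be one further observation of channel $e$. With $\mathsf h$ denoting differential entropy, put
$$J_e(w)=\mathsf h(y\mid\mathfrak D)-\tfrac12\log(2\pi\mathrm e\,\sigma_e^2).$$
By invariance, $J_e$ does not depend on the position of $y$. It is nonnegative, bounded and nonincreasing in $w$. Differentiating the Poisson weights and using the chain rule for information gives
$$\frac{\partial I}{\partial w_e}=\frac{|a||b|m}d\,J_e.$$

Let $\operatorname{mmse}_e$ be the mean posterior variance of an entry of $\mathcal T^e$. For every connected design, the Gaussian entropy bound and Appendix C give
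$$J_e\le\tfrac12\log\big(1+\operatorname{mmse}_e/\sigma_e^2\big)\le j_e+o(1).\tag{D.1}$$

**Step 2: A lower bound on the total information.** The columns $u$ of the matrices $X_{af}$, for $0<f<m/2$, are independent standard complex Gaussian vectors. Hence $I(w)\ge\sum_uI(u;\mathfrak D)$.

Fix one column, with profile value $q$, and let $P=P_{af}$ be the projector of Appendix C. Put $A=\mathbb E|Pu|^2/|a|$. Apply the Donsker–Varadhan inequality to the function
$$-\frac q{1-q}\,|(I-P)u|^2+(1-\varepsilon)|Pu|^2.$$
When $u$ is independent of $P$, its log-exponential moment is $|a|\log(1-q)+O_\varepsilon(1)$, because $P$ has bounded rank. Therefore
$$\frac{I(u;\mathfrak D)}{|a|}\ge-\log(1-q)+\frac{A-q}{1-q}-\varepsilon-o(1).$$
Sum over the columns, use (F3), and let $\varepsilon\to0$. We obtain
$$\liminf\frac{I(w)}{dm}\ge\underline\iota(w):=-\frac12\sum_a\pi_a\int\log(1-q_a)\,d\rho.\tag{D.2}$$

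**Step 3: The bound is tight at large intensity.** Multiply (B.1) by $\pi_a(1-q_a)$, sum over $a$, and integrate. This gives
$$2(\iota-\underline\iota)=\sum_e\pi_ew_e\Big\{\log\frac{\tau_e}{\sigma_e^2}-\frac{E_e}{\tau_e}+\frac1{\tau_e}\int x|\chi_e|^2(1-q_a)(1-q_b)\,d\rho\Big\}.$$

Evaluate this at $w+\zeta\mathbf 1$ and let $\zeta\to\infty$. A constant subsolution shows that $1-q_a\le\min\{1,C/(\zeta x)\}$, so $E_e\le C/\zeta$. The first two terms together contribute $O(1/\zeta)$. The third contributes at most
$$C\int\min\{\zeta x,(\zeta x)^{-1}\}\,d\rho,$$
which tends to zero by dominated convergence. Hence $(\iota-\underline\iota)(w+\zeta\mathbf 1)\to0$.

**Step 4: Equality in (D.1).** Follow the straight path from $0$ to $w$, and then the straight path to $w+\zeta\mathbf 1$. Every design on it except the origin is connected. By (B.3) and Step 1, at the endpoint,
$$\iota-\frac I{dm}=\int\sum_e\pi_e(j_e-J_e)\,dw_e+o(1).$$

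The negative parts of $j_e-J_e$ integrate to $o(1)$, by (D.1) and bounded convergence. By (D.2), the positive parts integrate to at most $(\iota-\underline\iota)(w+\zeta\mathbf 1)+o(1)$. That integral increases with $\zeta$, while the bound tends to zero. So $\int\sum_e|j_e-J_e|\,dw_e\to0$ for every fixed $\zeta$. In particular, $I(w)/(dm)\to\iota(w)$.

Monotonicity gives
$$J_e(w)\ge\frac1\zeta\int_0^\zeta J_e(w+u\mathbf 1)\,du.$$
Let $d\to\infty$ and then $\zeta\to0$. Since $j_e$ is continuous, $J_e(w)\to j_e(w)$ for every channel, including those with $w_e=0$. By (D.1), $\operatorname{mmse}_e\to E_e$. This proves Theorem 3.1(i).

**Step 5: Several tubes.** Let $y_l=\mathcal T^{e_l}(i_l,j_l,t_l)+\xi_l$, with fresh standard normal $\xi_l$. Because the tubes form a forest, time shifts of the sites can move the $t_l$ to any values. So $\mathsf h(y_l\mid\mathfrak D,y_{-l})$ is the same for every placement of the forest on distinct sites of the prescribed cells, at any times.

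Take an independent sample $\mathfrak D'$ of intensity $\zeta$ in every channel. Starting from the edge $(i_l,j_l)$, build a copy of the rest of the forest from positions observed in $\mathfrak D'$. Each step adds one edge leading to an unused site, or starts a new component. The number of available observations at each step is at least of order $\zeta m$, so the construction succeeds with probability tending to one.

The construction uses only positions, and conditioning reduces entropy. Hence
$$\mathsf h(y_l\mid\mathfrak D,y_{-l})\ge\mathsf h(y_l\mid\mathfrak D,\mathfrak D')-o(1).$$
Apply Step 4 at $w+\zeta\mathbf 1$, let $\zeta\to0$, and use the chain rule. This gives
$$\mathsf h(y_1,\dots,y_k\mid\mathfrak D)\ge\sum_l\tfrac12\log(2\pi\mathrm e\,\tau_{e_l})-o(1).$$

**Step 6: Normality.** We have $\mathbb E\operatorname{Var}(y_l\mid\mathfrak D)\to\tau_{e_l}$. Therefore
$$\mathbb E\,\mathrm{KL}\Big(\mathcal L(y\mid\mathfrak D)\ \Big\|\ \bigotimes_lN\big(\mathbb E[y_l\mid\mathfrak D],\tau_{e_l}\big)\Big)=\sum_l\tfrac12\log(2\pi\mathrm e\,\tau_{e_l})-\mathsf h(y\mid\mathfrak D)+o(1)\longrightarrow0.$$
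By Pinsker's inequality, the conditional characteristic function of $y-\mathbb E[y\mid\mathfrak D]$ converges uniformly, in probability, to the Gaussian one. Divide by the characteristic function of $(\xi_l)$. By Lévy's theorem along almost surely convergent subsequences, the centered posterior law of $(\mathcal T^{e_l}(i_l,j_l,t_l))_l$ converges to $\bigotimes_lN(0,E_{e_l})$.

Summing the coordinates gives the variance $\sum_lE_{e_l}=s_{\mathcal M}^2$. Efficiency lets us replace $\overline{\mathcal T}$ by $\widehat{\mathcal T}$, and Pólya's theorem gives uniformity in $u$. This proves Theorem 3.2. ∎

## Appendix E. Proofs of the corollaries

**Proof of Corollary 3.1.** Coverage follows from Theorem 3.2. By the same theorem, a data-dependent interval of length $\ell$ has conditional coverage at most $2\Phi(\ell/(2s_{\mathcal M}))-1+o_{\mathbb P}(1)$. This function is concave in $\ell\ge0$, so Jensen's inequality gives the bound on expected length.

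By Step 6 of Appendix D, the errors at two entries in different tubes are asymptotically independent. The fraction of covered entries thus has mean tending to $1-\alpha$ and variance tending to zero. ∎

**Proof of Corollary 3.2.** Put $\gamma_{ab}=w_{ab}/(\sigma^2+E_{ab})$ and $c_{ab}=\pi_a\pi_b\gamma_{ab}x$. Equation (3.2) reads
$$\pi_aq_a=\sum_bc_{ab}\,q_b(1-q_a).\tag{E.1}$$
Sum over $a\in A$ and use $q_b(1-q_a)+q_a(1-q_b)\le1-q_aq_b$. Since $\gamma_{ab}E_{ab}\le w_{ab}$, we get
$$\sum_{a\in A}\pi_a\int q_a\,d\rho\le N(A).$$
If $\max E_{ab}\to0$ along a sequence, the left side tends to $\bar r\pi(A)$. This proves the second assertion.

For the first assertion, take a sequence $\sigma\to0$ along which every $\gamma_{ab}$ converges in $[0,\infty]$. If $\gamma_{ab}\to\infty$, a subsolution supported on $\{a,b\}$ shows that $q_a(x),q_b(x)\to1$ for all $x>0$. Let $A$ be the set of cells that belong to no such block. If $A$ is empty, all $E_{ab}\to0$.

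Suppose $A$ is nonempty. On the blocks meeting $A$, the $\gamma_{ab}$ are bounded, so
$$N(A)=\int\sum_{\{a,b\}\text{ meeting }A}c_{ab}(1-q_aq_b)\,d\rho+o(1).$$
We claim that the integrand is at most $\pi(A)+o(1)$ for each $x>0$.

If $q(x)>0$, divide (E.1) by $q_a$ and sum over $a\in A$. A block inside $A$ contributes $c_{ab}$ times
$$\frac{q_b(1-q_a)}{q_a}+\frac{q_a(1-q_b)}{q_b}\ge2-q_a-q_b\ge1-q_aq_b.$$
A block with $b\notin A$ contributes at least $c_{ab}q_b(1-q_a)=c_{ab}(1-q_aq_b)-o(1)$.

The case $q(x)=0$ can persist only if $A$ contains every cell. Then, in Step 2 of Appendix B, $G(t\mathbf 1)\ge G(0)$ for small $t$ gives $\sum c_{ab}\le\pi(A)/2$. This proves the claim.

The integrand is bounded and vanishes at $x=0$. Fatou's lemma therefore gives $N(A)\le\bar r\pi(A)$, contradicting the hypothesis. ∎
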